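\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}

\title{\bf The Distance to Deadlock of Barrier-Function Controllers\\ among Sparse Random Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controllers that enforce several Control Barrier Functions (CBFs) through a Quadratic Program (QP) can stop where obstacle boundaries intersect. This paper studies how far such a controller travels first, for a single integrator commanded to advance at a constant rate through a Poisson field of unit balls of small density $\rho$ in $\R^n$. If all barriers share one class $\mathcal K$ function with a finite reaction range $R$, the mean distance is $O(\rho^{-n})$ for every fixed tuning with a constant input weight. For the Euclidean weight, the distance is asymptotically exponentially distributed. Its mean is $O(R^{n-1}\rho^{-n})$, and hence $O(\rho^{-n-1+1/n})$, uniformly over all shared functions whose range is below a fixed fraction of the obstacle spacing $\rho^{-1/n}$. Linear functions attain the order $R^{n-1}\rho^{-n}$ for $R$ up to a small power of $1/\rho$. In contrast, linear gains assigned to the obstacles individually by a local rule carry the same controller, with high probability, to distance $\exp(\Omega(\log^2(1/\rho)/\log\log(1/\rho)))$, although they leave every equilibrium point in place.
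\end{abstract}

\section{INTRODUCTION}

An autonomous vehicle in a cluttered environment has to avoid collisions and keep making progress. The first requirement is safety and the second is liveness. Two widely used designs address both by solving a QP at each state. The safety filter corrects a nominal input so that it satisfies one CBF inequality per obstacle, and the CLF-CBF controller \cite{Ames} combines those inequalities with a relaxed Control Lyapunov Function (CLF) inequality.

These designs do not guarantee liveness, since the QP can create stable equilibrium points on the boundary of the safe set \cite{RAT,Tan}. In \cite{RA}, the CLF is reshaped to remove such deadlocks when the obstacles are disjoint, and merging is suggested for obstacles that overlap. In \cite{Chen}, the undesirable equilibria for a given safe set are shown not to depend on the CBF or on its class $\mathcal K$ function. In \cite{Mousavi}, equilibria and stability are analyzed for linear plants with several affine constraints, and \cite{Kiss} studies regions of attraction for planar linear plants with one affine constraint. Among disjoint and sufficiently curved obstacles, a related projection-based controller converges from almost every state \cite{Arslan}. Random obstacle fields are used as a benchmark in \cite{Karaman}, where the question is whether a collision-free trajectory exists at a given speed.

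Reis, Carvalho and Aguiar \cite{RCA} treat both controllers as one QP and allow the obstacles to overlap. They characterize the equilibria on intersections of boundaries, observe that an equilibrium with $n$ independent active barriers in $\R^n$ is stable, and propose a stability test as a guide to removing deadlocks. That analysis is local, and the class $\mathcal K$ functions appear neither in its equilibrium condition nor in its test. It leaves open how much liveness is lost at intersections, and how much can be recovered by tuning.

This paper addresses these questions for a single integrator that uses the QP of \cite{RCA} to advance at a constant commanded rate through a Poisson field of unit balls of small density $\rho$. We know of no earlier estimate of the distance to deadlock in this setting. Specifically, the paper:
\begin{itemize}
\item Proves that the mean distance is $O(\rho^{-n})$ for every fixed tuning with a constant weight and a shared class $\mathcal K$ function of finite range $R$.
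\item Shows, for the Euclidean weight and a shared function, that the distance has an exponential limit law as $\rho\to0$, and that the trajectory ends at an intersection of $n$ boundaries with probability tending to one.
\item Bounds the benefit of shaping the shared function. For the Euclidean weight and small $\rho R^n$, the mean distance is $O(R^{n-1}\rho^{-n})$. Linear functions attain this order when $\rho R^{n^2+2n-2}$ is small.
\item Constructs, for the Euclidean weight, individual linear gains with which the distance exceeds every power of $1/\rho$ with high probability. The safe set and the equilibria are unchanged.
\end{itemize}
The proofs do not use the stability test of \cite{RCA}.

\section{PRELIMINARIES}

{\it Notation}: Throughout, $n\ge2$, $e$ is the last coordinate vector of $\R^n$, and $z(x)=e\T x$ is the \emph{level} of $x$. The Euclidean norm and its induced matrix norm are $\norm{\cdot}$, and $s_+=\max\{s,0\}$. The cardinality of a set is $\#S$, and $|S|$ is the $(n-1)$-dimensional measure of $S\subset e^\perp$. The letter $C$ denotes positive constants that depend only on $n$ and may change between occurrences.

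\subsection{Obstacles and Control Barrier Functions}

Consider the system $\dot x=u$ in $\R^n$. A locally finite set $\omega$ of \emph{centers} defines the obstacles through the CBFs
\[
h_c(x)=\tfrac12\big(\norm{x-c}^2-1\big),\qquad c\in\omega .
\]
A state is \emph{safe} if all $h_c\ge0$, and \emph{strictly safe} if all $h_c>0$. Each barrier has a locally Lipschitz extended class $\mathcal K_\infty$ function $\alpha_c$.

In the random model, $\omega$ is a Poisson process of intensity $\rho$ on the half-space $W=\{z\ge0\}$. We use the Mecke formula \cite[Ch.~4]{LP}: for measurable $g\ge0$,
\begin{equation}
\E\sum_{\Gamma\subset\omega,\ \#\Gamma=m} g(\Gamma,\omega\setminus\Gamma)
=\frac{\rho^m}{m!}\int_{W^m}\E\, g(\{c_1,\dots,c_m\},\omega)\,dc_1\cdots dc_m .
\label{eq:mecke}
\end{equation}

\subsection{The QP-Based Controller}

The task is to reach a distant level $L$. We take the QP of \cite{RCA}, with the remaining distance $V=L-z$ in the role of the CLF and a constant requested rate of decrease $\gamma$:
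\begin{equation}
\begin{aligned}
(u^\star,\delta^\star)=\argmin_{(u,\delta)}\ &\tfrac12(u-u_{nom})\T H(u-u_{nom})+\tfrac12p\delta^2\\
\text{s.t. }\ &-e\T u\le-\gamma+\delta,\\
&(x-c)\T u\ge-\alpha_c(h_c(x)),\quad c\in\omega .
\end{aligned}
\label{eq:QP}
\end{equation}
Here $H$ is a constant symmetric positive definite matrix, $G=H^{-1}$, $u_{nom}=kGe$, $p>0$, and $k,\gamma\ge0$ are not both zero. The choice $\gamma=0$ gives the safety filter, and $k=0$ gives the CLF-CBF controller. The closed loop $\dot x=u^\star(x)$ does not depend on $L$.

Put $\bar\mu=k+p\gamma$, and let $v>0$ be the solution of $v=k+p(\gamma-v)_+$. Without obstacles the velocity is a constant multiple of $Ge$, equal to $ve$ if $H=I$. This \emph{free flight} preserves the lateral coordinate
\[
\xi(x)=x-z(x)\,Ge/(e\T Ge)\in e^\perp .
\]
Let $\norm{x}_*=\max\{\norm{\xi(x)},|z(x)|\}$, and let $Z(x,r)$ be the closed ball of this norm, which is a cylinder. Fix $\vartheta\ge1$ with $\norm{\cdot}_*\le\vartheta\norm{\cdot}$, taking $\vartheta=1$ if $H=I$.

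\begin{definition}[Range]
A number $R\ge3$ is a \emph{range} for $\alpha$ if $\alpha((r^2-1)/2)>\bar\mu\norm{G}\,r$ for all $r\ge R$.
\end{definition}

For $H=I$, the linear function $\alpha(s)=\kappa s$ has range $3+2\bar\mu/\kappa$. A small gain thus makes the controller react from far away.

\begin{proposition}
\label{prop:basic}
Let every $\alpha_c$ have range $R$. At a safe state, \eqref{eq:QP} has a unique solution, and the constraints of centers at distance at least $R$ are inactive. There are multipliers $\lambda_c\ge0$, vanishing for inactive constraints, such that
\begin{equation}
Hu^\star=\mu e+\sum_c\lambda_c(x-c),\qquad (u^\star)\T Hu^\star\le\mu\, e\T u^\star,\qquad 0<\mu\le\bar\mu .
\label{eq:KKT}
\end{equation}
Solutions that start strictly safe remain so and satisfy $\dot z>0$. If $H=I$, then, with $\Lambda=\sum_c\lambda_c$,
\begin{equation}
\dot\xi=\sum_c\lambda_c\big(\xi-\xi(c)\big),\qquad \dot z\ge\mu-R\Lambda,\qquad \mu\ge v .
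\label{eq:lateral}
\end{equation}
\end{proposition}

\begin{proof}
First keep only the finitely many centers at distance less than $R$. The QP is strictly convex and $(0,\gamma)$ is feasible. Its KKT conditions give the equality in \eqref{eq:KKT} with $\mu=k+p(\gamma-e\T u^\star)_+$. Multiplying by $u^\star$ and using $\lambda_c(x-c)\T u^\star=-\lambda_c\alpha_c(h_c)\le0$ gives the quadratic inequality. If $\mu=0$, it forces $u^\star=0$ and hence $\mu=\bar\mu$, a contradiction. So $\mu>0$, $e\T u^\star\ge0$, $\mu\le\bar\mu$ and $\norm{u^\star}\le\bar\mu\norm{G}$. The omitted constraints therefore hold strictly.

Strict safety persists because $\dot h_c\ge-\alpha_c(h_c)$ and $\alpha_c$ is locally Lipschitz. At a strictly safe state, $u^\star=0$ would make all CBF constraints inactive and give $\mu e=0$. Hence $u^\star\ne0$ and $\dot z>0$. For $H=I$, the first two relations in \eqref{eq:lateral} come from the components of \eqref{eq:KKT}. Finally, $e\T u^\star\le\norm{u^\star}\le\mu$ gives $\mu\ge k+p(\gamma-\mu)_+$, that is, $\mu\ge v$.
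\end{proof}

We use two standard facts about strictly convex QPs with locally Lipschitz data. The solution is continuous in the parameters where the QP is strictly feasible \cite{MAC}. It is locally Lipschitz where the gradients of the active constraints are linearly independent \cite{Robinson}. Thus $u^\star$ is continuous, jointly in the state and the centers, at strictly safe states, and solutions from such states exist for all positive times. It is Lipschitz near any safe state at which the vectors $x-c$ of the active CBF constraints are independent. The CLF constraint plays no part in this condition, since it alone contains $\delta$.

Continuity does not ensure uniqueness of solutions, so for a shared function $\alpha_c=\alpha$ we adopt the following convention. It holds automatically if solutions are unique. Let $N(\Gamma)$ be the union of the closed balls of radius $R$ about the points of $\Gamma$. A \emph{cluster} is the set of centers in one connected component of $N(\omega)$. Only configurations with finite clusters will occur.

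\begin{assumption}
\label{ass:selection}
For each finite $\Gamma$ and each initial point on $\partial N(\Gamma)$, one solution among the obstacles $\Gamma$ is fixed, in a Borel and translation-equivariant way. On reaching $N(\Gamma)$ for a cluster $\Gamma$, the state follows this solution until it reaches $N(\Gamma')$ for another cluster $\Gamma'$.
\end{assumption}

Such a choice exists by measurable selection \cite{KRN}, since the solution sets are nonempty, compact and upper semicontinuous in the data. The results hold for every choice. The \emph{trajectory with entry line $\xi_0$} is the one that arrives from $z=-\infty$ in free flight with $\xi=\xi_0$.

\begin{lemma}[Isolation]
\label{lem:isolation}
Let $\Gamma\subset\omega$, and let a cylinder $Z$ contain $N(\Gamma)$ in its interior and be disjoint from $N(\omega\setminus\Gamma)$. The trajectories in $\omega$ and in $\omega\setminus\Gamma$ with the same entry line agree until they enter $Z$, which can happen only once and only through its bottom face. The second then crosses $Z$ in a straight line. The first moves as if only $\Gamma$ were present, and can leave only through the top face.
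\end{lemma}

\begin{proof}
The set $\Gamma$ is a union of clusters, so the agreement statements follow from Assumption~\ref{ass:selection}. Near $\partial Z$ the motion is free flight, which does not cross the side of $Z$. Since $z$ increases, there is no return after leaving through the top.
\end{proof}

\section{CLOSED-LOOP SYSTEM ANALYSIS}

In the first two subsections, all barriers share one function $\alpha$ with range $R$.

\subsection{Capture by Finitely Many Obstacles}

\begin{definition}[Capture Cross-Section]
For finite $\Gamma$, let $T(\Gamma)\subset e^\perp$ be the set of entry lines whose trajectory among the obstacles $\Gamma$ has $\sup z<\infty$, or equivalently is bounded in forward time. The \emph{capture cross-section} of the controller is
\begin{equation}
\sigma=\frac1{n!}\int_{\diam\{0,c_2,\dots,c_n\}\le2}\big|T(\{0,c_2,\dots,c_n\})\big|\,dc_2\cdots dc_n .
\label{eq:sigma}
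\end{equation}
\end{definition}

Write $P(\Gamma)$ for the convex hull of $\xi(\Gamma)$. The next two lemmas explain why \eqref{eq:sigma} involves $n$ overlapping obstacles.

\begin{lemma}[Footprint]
\label{lem:footprint}
Let $H=I$ and let $\Gamma$ be finite. A strictly safe solution among $\Gamma$ that is bounded in forward time satisfies $\xi\in P(\Gamma)$ at all times. In particular, $T(\Gamma)\subset P(\Gamma)$, and $|T(\Gamma)|=0$ if $\#\Gamma<n$.
\end{lemma}

\begin{proof}
If $\xi\notin P(\Gamma)$ at some time, choose an affine function $\phi$ that is positive at this $\xi$ and nonpositive on $P(\Gamma)$. By \eqref{eq:lateral}, $\frac{d}{dt}\phi(\xi)\ge\Lambda\phi(\xi)$ from then on. Hence
\[
\frac{d}{dt}\big(R\log\phi(\xi)+z\big)\ge R\Lambda+\mu-R\Lambda\ge v,
\]
which is impossible on a bounded solution. The convex hull of fewer than $n$ points has dimension at most $n-2$.
\end{proof}

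\begin{lemma}[Vertices]
\label{lem:vertex}
Let $H=I$. For almost every set $\Gamma$ of $n$ centers and almost every entry line in $T(\Gamma)$, the trajectory converges to a point on all $n$ obstacle boundaries. In particular, $|T(\Gamma)|=0$ for almost every such $\Gamma$ with $\diam\Gamma>2$.
\end{lemma}

\begin{proof}
We may assume that the points $\xi(c)$ are affinely independent and that no subset of $\Gamma$ has circumradius exactly one.

We first show that the active gradients are independent at every safe $x$ with $\xi(x)\in P(\Gamma)$. Suppose that $\sum\beta_c(x-c)=0$ is a nontrivial relation among them. Affine independence gives $\sum\beta_c\ne0$. After normalization, the $\beta_c$ are the barycentric coordinates of $\xi(x)$, so they are nonnegative. Multiplying the relation by $u^\star$ gives $\sum\beta_c\alpha(h_c)=0$. Thus $x$ is a convex combination of centers at distance one from it, which was excluded. By Lemma~\ref{lem:footprint}, $u^\star$ is therefore locally Lipschitz near the closure of every captured trajectory.

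Along such a trajectory, \eqref{eq:KKT} gives $\int^\infty\norm{u^\star}^2dt<\infty$, and uniform continuity gives $u^\star\to0$. Its limit set is a connected set of equilibria. At an equilibrium, let $A\ne\emptyset$ be the set of centers with positive multiplier. The point is at distance one from each center in $A$, and by \eqref{eq:KKT} it lies in $\operatorname{aff}(A)+\R e$. The points of this space that are equidistant from $A$ form a line, so each $A$ allows at most two equilibria. The trajectory therefore converges to a point $x_e$.

If $h_c(x_e)>0$ for some $c$, that constraint is eventually inactive. Applying Lemma~\ref{lem:footprint} to $\Gamma\setminus\{c\}$ shows that, at all large times, the state lies in the null set $\{x:\xi(x)\in P(\Gamma\setminus\{c\})\}$. Near each point of the trajectory, the flow over any integer time is bi-Lipschitz. The points on all such trajectories are thus covered by countably many null sets in $\R^n$. By Fubini's theorem, their entry lines form a null set in $e^\perp$.
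\end{proof}

\begin{theorem}[Size of the Cross-Section]
\label{thm:sigma}
Let all barriers share a function $\alpha$ with range $R$.\\
{\bf(i)} For every constant weight $H$, $\sigma>0$.\\
{\bf(ii)} If $H=I$, then $\sigma\ge R^{1-n}/C$, whatever $\alpha$, $k$, $p$ and $\gamma$ are.\\
{\bf(iii)} If $H=I$, $\alpha(s)=\kappa s$ and $R=3+2\bar\mu/\kappa$, then $\sigma\le C'R^{1-n}$, where $C'$ depends only on $n$ and $\bar\mu/v$.
\end{theorem}

\begin{proof}
{\bf(i)} Let $\Gamma=\{c_1,\dots,c_n\}$ be a regular simplex in $e^\perp$, centered at the origin, with small circumradius $\varrho$. At $x=-re$ with $\sqrt{1-\varrho^2}<r\le1+\varrho^2$, all barriers have the same value $h=O(\varrho^2)$. The input $u=se$, with $s=\alpha(h)/r=O(\varrho^2)$, makes all CBF constraints active. It is optimal provided that
\[
\sum_i\lambda_i(re+c_i)=\mu e-sHe,\qquad \mu=k+p(\gamma-s)_+,
\]
has a solution $\lambda\ge0$. The right side is $\bar\mu e+O(\varrho^2)$, while the simplex has inradius $\varrho/(n-1)$. Such a solution therefore exists for small $\varrho$. The segment is thus an orbit converging to the vertex $x_e=-\sqrt{1-\varrho^2}\,e$.

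Continue this orbit backward. It stays in $\{z\le-1-\varrho^2\}$, where every state is strictly safe and $\dot z$ is bounded away from zero, by compactness of $N(\Gamma)$. So it arrives along an entry line $\xi_0$. The vectors $x-c_i$ are independent when $z<0$, so this solution is unique, and on finite time intervals it depends continuously on $\xi_0$ and $\Gamma$.

At $x_e$, the vector $-e$ is a strictly positive combination of the $n$ independent barrier gradients. Hence $x_e$ is a strict local maximum of $z$ on the safe set. Choose a ball $B$ about $x_e$ and a level $z_1<z(x_e)$ such that all safe points of $\partial B$ have $z<z_1$. By compactness, this persists for nearby $\Gamma$. All trajectories with nearby data reach $B\cap\{z>z_1\}$ and can never leave $B$. An open set of pairs $(\Gamma,\xi_0)$ is thus captured, and $\sigma>0$.

\smallskip
{\bf(ii)} Let $\eta_0>0$ be a small constant depending only on $n$, and put $\eta=\eta_0/R$. Consider the sets $\Gamma=\{c_1,\dots,c_n\}$ whose levels differ by at most $\eta$ and whose lateral positions are, up to translation, within $\eta_0$ of the vertices of a fixed regular simplex of circumradius $1/2$. Let $o$ be the circumcenter of $\Gamma$ in its affine hull, $q_i=c_i-o$, and $\beta=1/(8n)$. For small $\eta_0$, continuity gives
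\[
\norm{q_i}\le\tfrac23,\qquad q_i\T q_j\le-\beta\ \ (i\ne j),\qquad \sum_iw_iq_i=0,
\]
with weights $w_i\ge1/(2n)$ summing to one. It also gives $\norm{y}\le C\max_i|q_i\T y|$ for $y\in e^\perp$. Since $o$ lies in the convex hull of $\Gamma$, we have $|q_i\T e|\le\eta$.

Along a solution, put $y_i=q_i\T(x-o)$ and $Y=\max_iy_i$. Then
\[
h_{c_i}-h_{c_j}=y_j-y_i,\qquad \sum_iw_iy_i=0,\qquad |y_i|\le2nY .
\]
We claim that the right derivative of $Y$ satisfies
\begin{equation}
\dot Y\le4n\eta\,\dot z\qquad\text{whenever } Y\le\beta/(4n).
\label{eq:funnel}
\end{equation}
Let $y_j=Y$, and suppose that $\dot y_j>0$, as otherwise there is nothing to prove for this $j$. Consider any index $i$.

{\bf Case 1.} If $\lambda_i>0$, then $h_{c_j}\le h_{c_i}$ and the monotonicity of $\alpha$ give
$\dot h_{c_j}\ge-\alpha(h_{c_j})\ge-\alpha(h_{c_i})=\dot h_{c_i}$.
Thus $\dot y_i\ge\dot y_j>0$.

{\bf Case 2.} If $\lambda_i=0$, then \eqref{eq:KKT} gives
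$\dot y_i=\mu\,q_i\T e+\sum_{l\ne i}\lambda_l(y_i-q_i\T q_l)\ge-\mu\eta+\Lambda\beta/2$.

Since $\sum w_i\dot y_i=0$, the two cases yield $0<w_j\dot y_j\le(\mu\eta-\Lambda\beta/2)_+$. Therefore $\dot y_j\le2n\mu\eta$ and $R\Lambda<2\mu\eta_0/\beta\le\mu/2$. By \eqref{eq:lateral}, $\dot z\ge\mu/2$, and \eqref{eq:funnel} follows.

Take an entry line within $\eta_0$ of $\xi(o)$. At level $z(o)-2R$ the state is still in free flight, and $Y\le3\eta_0$. By \eqref{eq:funnel}, $Y\le(8n+3)\eta_0<\beta/(4n)$ as long as $z\le z(o)$. If level $z(o)$ were reached, we would have $\norm{x-o}\le C\eta_0<1/3$, so $x$ would be inside the obstacles. Hence all these lines are captured. The sets $\Gamma$ considered occupy a volume of at least $\eta^{n-1}/C$ in \eqref{eq:sigma}, which proves {\bf(ii)}.

\smallskip
{\bf(iii)} If $\kappa\ge\bar\mu$, then $R\le5$, and $\sigma\le C$ by Lemma~\ref{lem:footprint}. Assume $\kappa<\bar\mu$, so that $2\bar\mu\le\kappa R\le5\bar\mu$. Let $\diam\Gamma\le2$, with affinely independent lateral positions $\xi_i=\xi(c_i)$. Label the centers so that $c_1$ is lowest and $c_n$ is highest, and assume $\Delta=z(c_n)-z(c_1)>0$. We show that $c_n$ acts late unless $\Delta$ is of order $1/R$.

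On a captured trajectory, $\norm{\xi-\xi_i}\le2$ by Lemma~\ref{lem:footprint}. Put $r=z(c_1)-z$. For $r>0$, the last component of \eqref{eq:KKT} and \eqref{eq:lateral} give
\begin{equation}
\frac{v-\dot z}{r+2}\le\Lambda\le\frac{\bar\mu}{r},\qquad \norm{\dot\xi}\le\frac{2\bar\mu}{r}\le\frac{\kappa R}{r}.
\label{eq:Lambda}
\end{equation}
Let $s_i=\dot h_{c_i}+\kappa h_{c_i}\ge0$ be the constraint slacks, and let $r_0=10\sqrt{R/\Delta}$, so that $r_0^2\ge50R\ge150$. For $r\ge r_0$, the inequality $s_1\ge0$ gives
\begin{equation}
\dot z\le\kappa\Big(\frac r2+\frac3{2r}+\frac{2R}{r^2}\Big)\le\frac34\kappa r .
\label{eq:slow}
\end{equation}
For $r_0\le r\le R$, it follows that
\begin{align*}
s_n-s_1&=(\xi_1-\xi_n)\T\dot\xi-\Delta\dot z+\frac\kappa2\big(\norm{\xi-\xi_n}^2-\norm{\xi-\xi_1}^2+2r\Delta+\Delta^2\big)\\
&\ge\kappa\Big(\frac{r\Delta}4-\frac{2R}r-2\Big)\ge\frac\kappa r\Big(\frac{r^2\Delta}4-4R\Big)>0 .
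\end{align*}
For $r>R$, the center $c_n$ is out of range. Its constraint is thus inactive whenever $r\ge r_0$.

Let $\theta\in[0,1]$ be the barycentric coordinate of $\xi$ at the vertex $\xi_n$ of $P(\Gamma)$, and suppose its value $\theta_0$ on the entry line is positive. While $r\ge r_0$, \eqref{eq:lateral} gives $\dot\theta=\Lambda\theta$. The trajectory does reach $r=r_0$, by Lemma~\ref{lem:footprint} applied to $\Gamma\setminus\{c_n\}$. Note that $\kappa r_0\le50\bar\mu/\sqrt{R\Delta}$.

Suppose $\sqrt{R\Delta}\ge150\bar\mu/v$. On $r_0\le r\le2r_0$, \eqref{eq:slow} and \eqref{eq:Lambda} give $\dot z\le3\kappa r_0/2\le v/2$ and $\Lambda\ge v/(6r_0)$. Crossing this interval takes time at least $2/(3\kappa)$. Since $\theta\le1$,
\[
\log\frac1{\theta_0}\ge\frac{v}{9\kappa r_0}\ge\frac{v\sqrt{R\Delta}}{450\bar\mu}.
\]
The part of $P(\Gamma)$ where $\theta\le t$ has measure at most $(n-1)t\,|P(\Gamma)|$. Therefore
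\[
|T(\Gamma)|\le C\exp\Big(-\frac{v\sqrt{R\Delta}}{450\bar\mu}\Big),
\]
and this also holds for smaller $R\Delta$ because $|P(\Gamma)|\le C$. In \eqref{eq:sigma}, the lateral variables range over a bounded set, and $\Delta$ is at least the largest absolute value of the $n-1$ free levels. Rescaling these levels by $R$ proves {\bf(iii)}.
\end{proof}

\begin{remark}
With a small shared linear gain, the foremost obstacle usually deflects the state before the others can close around it. Capture is likely only when the $n$ levels agree to within about $1/R$. Part {\bf(ii)} shows that no shape of $\alpha$ escapes such aligned configurations.
\end{remark}

\subsection{Distance to Deadlock with a Shared Class $\mathcal K$ Function}

Now let $\omega$ be the Poisson field, and consider the trajectory with entry line $\xi_0=0$. Its \emph{distance to deadlock} is $D=(\sup_tz)_+$. For a level $\zeta$ that it reaches, let $X_\omega(\zeta)$ be its position at that level. Put
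\[
\ell=\vartheta R,\qquad a=4\ell,\qquad F(\zeta)=\Prob(D>\zeta),\qquad \Phi(L)=\int_0^LF(\zeta)\,d\zeta .
\]
Join two centers if $\norm{c-c'}_*\le3n\ell$, and call the connected components \emph{groups}. Each group is a union of clusters. A group $\Gamma$ is \emph{met} when the trajectory first enters $\bigcup_{c\in\Gamma}Z(c,a)$.

\begin{lemma}[Encounters]
\label{lem:encounters}
Let $\tau=C\rho\ell^n$ with $C$ large enough, and suppose $\tau\le1/2$. Almost surely all groups are finite. The expected number of groups of $m$ centers met at levels up to $L\ge0$ is at most $\tau^m(a+\Phi(L))/\ell$.
\end{lemma}

\begin{proof}
By \eqref{eq:mecke}, the expected number of chains of $m$ distinct joined centers starting in a given bounded set is $O(\tau^m)$. So all groups are finite.

When $\Gamma$ is met, the state is farther than $\ell$ from every center in the norm $\norm{\cdot}_*$. It is therefore in free flight, and it enters some $Z(c,a)$, $c\in\Gamma$, through the bottom face. Until then it agrees with the trajectory in $\omega\setminus\Gamma$. Hence $X_{\omega\setminus\Gamma}(z(c)-a)$ exists, and its lateral position is within $a$ of $\xi(c)$.

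Apply \eqref{eq:mecke} to connected sets $\Gamma$ with a marked center $c$ that has this property. Integration over $c$ contributes at most $Ca^{n-1}(a+\Phi(L))$. Summing over the $m^{m-2}$ spanning trees, integration over the other centers contributes at most $m^{m-2}(C\ell^n)^{m-1}$. The prefactor is $\rho^m/(m-1)!$, and $m^{m-2}/(m-1)!\le3^m$.
\end{proof}

We can now prove the first main result.

\begin{theorem}[Distance to Deadlock]
\label{thm:distance}
There is $\rho_0>0$, depending only on $n$, such that the following holds whenever all barriers share a function $\alpha$ with range $R$ and $\rho(\vartheta R)^n\le\rho_0$.\\
{\bf(i)} $\E D\le3/(\sigma\rho^n)$. Hence $\E D=O(\rho^{-n})$ as $\rho\to0$ for every fixed tuning. If $H=I$, then, uniformly in $\alpha$, $k$, $p$ and $\gamma$,
\begin{equation}
\E D\le C R^{n-1}\rho^{-n}\le C\rho^{-n-1+1/n}.
\label{eq:ceiling}
\end{equation}
{\bf(ii)} If $H=I$, then, with $\varepsilon=C\rho R^{n^2+2n-2}$,
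\[
\sup_{L\ge0}\big|\Prob(D>L)-\exp(-\sigma\rho^nL)\big|\le\varepsilon,\qquad \E D\ge\frac{1-\varepsilon}{\sigma\rho^n}.
\]
With probability at least $1-\varepsilon$, the trajectory converges to a point on $n$ obstacle boundaries.\\
{\bf(iii)} If $H=I$, $\alpha(s)=\kappa s$, $R=3+2\bar\mu/\kappa$ and $\varepsilon\le1/2$, then $\E D\ge R^{n-1}\rho^{-n}/(2C')$, with $C'$ as in Theorem~\ref{thm:sigma}.
\end{theorem}

\begin{proof}
Write $\nu=\sigma\rho^n$. Call a level $\zeta\ge0$ \emph{clear} if it is reached and $Z(X_\omega(\zeta),a)$ contains no center, and let $f(\zeta)$ be the probability of this event. A group of $m$ centers prevents a set of levels of length at most $2am$ from being clear. By Lemma~\ref{lem:encounters},
\begin{equation}
0\le\int_0^L(F-f)\,d\zeta\le8\sum_{m\ge1}m\tau^m\,(a+\Phi(L))\le32\tau\,(a+\Phi(L)).
\label{eq:clear}
\end{equation}

For finite $\Gamma\subset\omega$, let $\zeta_\Gamma$ be its lowest level. Say that $\Gamma$ \emph{intercepts} if $X=X_{\omega\setminus\Gamma}(\zeta_\Gamma)$ exists and $\xi(X)\in T(\Gamma)$. Call $\Gamma$ a \emph{trap} if, in addition, $\#\Gamma=n$, $\diam\Gamma\le2$, and $\zeta_\Gamma$ is clear for $\omega\setminus\Gamma$.

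A captured line passes within lateral distance $\ell$ of some center. For a trap, $Z(X,3\ell)$ therefore contains $N(\Gamma)$ in its interior, and it is disjoint from $N(\omega\setminus\Gamma)$. By Lemma~\ref{lem:isolation}, the actual trajectory enters this cylinder and stays there, so
\begin{equation}
|D-\zeta_\Gamma|\le3\ell .
\label{eq:location}
\end{equation}
Moreover, $\Gamma$ is then the only cluster whose set $N(\Gamma)$ is visited at arbitrarily late times. There is thus at most one trap. Apply \eqref{eq:mecke}, writing $\Gamma$ as a translate of $\{0,c_2,\dots,c_n\}$. Integration over the lateral translation produces the factor $|T|$, and we obtain the identity
\begin{equation}
\Prob(\text{there is a trap with }\zeta_\Gamma\le L)=\nu\int_0^Lf(\zeta)\,d\zeta .
\label{eq:identity}
\end{equation}

{\bf(i)} Since $\sigma\le C\ell^{n-1}$, we can choose $\rho_0$ so that $\nu a\le1$ and $32\tau\le1/2$. The left side of \eqref{eq:identity} is at most one, so \eqref{eq:clear} gives $\Phi(L)\le2/\nu+a\le3/\nu$. Letting $L\to\infty$ yields $\E D\le3/\nu$. The other claims follow from Theorem~\ref{thm:sigma}{\bf(i)} and {\bf(ii)}.

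\smallskip
{\bf(ii)} Now $\ell=R$. By Lemma~\ref{lem:encounters}, part {\bf(i)} and Theorem~\ref{thm:sigma}{\bf(ii)}, the probability of ever meeting a group of more than $n$ centers is at most
\[
\frac{8\tau^{n+1}}{R\nu}\le C\rho R^{n^2+2n-2}=:\varepsilon_1 .
\]
We show that, almost surely, a trap exists when this does not happen.

Almost surely, $D<\infty$ and only finitely many groups are met. The trajectory is then bounded in forward time, and it comes within distance $R$ of some fixed center $c$ at arbitrarily late times. The cylinder $Z(c,3nR)$ contains at most $n-1$ other centers. So one of the $n$ shells
\[
3jR<\norm{x-c}_*\le3(j+1)R,\qquad 0\le j<n,
\]
contains no center. For this $j$, let $\Gamma=\omega\cap Z(c,3jR)$. Lemma~\ref{lem:isolation} applies to $Z(c,(3j+\frac32)R)$. The trajectory never leaves this cylinder after entering it, so $\Gamma$ intercepts.

By \eqref{eq:mecke} and Lemmas~\ref{lem:footprint} and~\ref{lem:vertex}, almost surely every intercepting set of at most $n$ centers has exactly $n$ centers, has diameter at most two, and is entered along a line that leads to a point on all $n$ boundaries. Our $\Gamma$ is therefore the whole group of $c$. Since $\norm{X-c}_*\le2$ and $3nR-2>a$, the level $\zeta_\Gamma$ is clear for $\omega\setminus\Gamma$. So $\Gamma$ is a trap.

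This proves the convergence statement, and \eqref{eq:identity} gives $1-\varepsilon_1\le\nu\,\E D$. Combining \eqref{eq:clear}, \eqref{eq:location} and \eqref{eq:identity}, we also get
\[
F(L)=1-\nu\Phi(L)+\psi(L),\qquad |\psi(L)|\le\varepsilon_1+3\nu R+128\tau\le C\varepsilon_1 .
\]
Since $\Phi'=F$ almost everywhere, solving this linear equation gives
\[
F(L)-\exp(-\nu L)=\psi(L)-\nu\int_0^L\exp(-\nu(L-\zeta))\,\psi(\zeta)\,d\zeta ,
\]
whose absolute value is at most $2\sup|\psi|$.

\smallskip
{\bf(iii)} This follows from {\bf(ii)} and Theorem~\ref{thm:sigma}{\bf(iii)}.
\end{proof}

\subsection{Distance to Deadlock with Individual Gains}

Case 1 in the proof of Theorem~\ref{thm:sigma} uses the fact that the obstacles share $\alpha$. The QP of \cite{RCA} allows a different function for each barrier, and we now show that this freedom breaks the bound \eqref{eq:ceiling}. The reason is that one obstacle with a low gain shields its neighbors.

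\begin{lemma}[Shielding]
\label{lem:shield}
Let $H=I$, and consider a single obstacle at the origin with $\alpha(s)=\kappa s$. If the trajectory with entry line $\xi_0\ne0$ comes within distance $d>1$ of the origin, then
\[
\norm{\xi_0}\le d\exp\Big(2-\frac{v}{2\kappa d}\Big).
\]
\end{lemma}

\begin{proof}
Let $\norm{x(t_1)}=d$. Since $\dot h\ge-\kappa h$, we have $h\le3h(x(t_1))$ on $[t_1-1/\kappa,t_1]$, and hence $\norm{x}\le2d$ there. On this interval, $\dot\xi=\lambda\xi$ and $\dot z\ge v-2d\lambda$, so $2d\log\norm{\xi}+z$ grows at rate at least $v$. Since $\norm{\xi}$ never decreases, $2d\log(d/\norm{\xi_0})+4d\ge v/\kappa$.
\end{proof}

The gains are assigned by splitting the centers into well-separated islands on a sequence of scales. This device is borrowed from the analysis of sparse errors in \cite{Gacs,DRS}.

\begin{definition}[Gain Rule]
\label{def:rule}
Let $\chi=\log(1/\rho)$, $K=\chi^3$ and $J=\lfloor\chi/(2n\log K)\rfloor-1$, so that $K^{J+1}\le\rho^{-1/(2n)}$. The \emph{order} $j(c)$ of a center is the largest $j\in\{1,\dots,J\}$ such that every other center in $Z(c,K^{j+1}/2)$ lies in $Z(c,2K^j)$ and has a higher level than $c$. If there is no such $j$, then $j(c)=0$. Set
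\[
\alpha_c(s)=\kappa_cs,\qquad \kappa_c=32\bar\mu\,K^{-j(c)-1}.
\]
\end{definition}

For $H=I$ and $K\ge48$, the function $\alpha_c$ has range $R_c=K^{j(c)+1}/8$. All ranges, and all distances inspected by the rule, are at most $\rho^{-1/(2n)}$. This is well within the ranges covered by \eqref{eq:ceiling}.

\begin{theorem}[Superpolynomial Distance]
\label{thm:individual}
Let $H=I$, fix $k$, $p$ and $\gamma$, and use the gains of Definition~\ref{def:rule}. Put
\[
L=\exp\left(\frac{\log^2(1/\rho)}{25\,n^2\log\log(1/\rho)}\right).
\]
For all sufficiently small $\rho$, with probability at least $1-1/L$, the solution with entry line $\xi_0=0$ reaches level $L$ and is unique until then.
\end{theorem}

\begin{proof}
Take $\rho$ small enough that $K\ge48$, $J\ge1$ and $K^{J+1}\le L$. Almost surely, all centers have distinct levels. If $j(c)\ge1$, call the other centers in $Z(c,2K^{j(c)})$ the \emph{followers} of $c$. A center that follows no other is a \emph{head}. The \emph{zone} of $c$ is the closed ball of radius $R_c$ about it.

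{\bf Step 1: geometry.} A follower of $c$ has smaller order than $c$, since otherwise each would be higher than the other. A follower of a follower of $c$ lies in $Z(c,4K^{j(c)})$, so it is itself a follower of $c$. Hence every center is a head or follows one.

Let $c$ be a head of order $j\ge1$. The zones of its followers lie in the open Euclidean ball of radius $3K^j$ about $c$, because $2\sqrt2+1/8<3$. Every remaining center $c'$ satisfies
\[
\norm{c-c'}_*>4\max\{R_c,R_{c'}\}.
\]
This follows from the definition of $j(c)$ if $j(c')\le j$, and from the definition of $j(c')$ otherwise. So $Z_c=Z(c,2R_c)$ contains the zones of $c$ and its followers in its interior and meets no other zone. The cylinders of different heads of positive order are disjoint.

Call $c$ \emph{crowded} if $Z(c,K^{J+1})$ contains at least $J$ other centers. A head $c$ of order zero is crowded. Otherwise, some shell $K^j<\norm{x-c}_*\le K^{j+1}$ with $1\le j\le J$ would be empty. The lowest center in $Z(c,K^j)$ would then have order at least $j$, and $c$ would equal it or follow it.

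{\bf Step 2: dynamics.} Put
\[
w=3K^J\exp\Big(2-\frac{vK}{192\bar\mu}\Big).
\]
Suppose the trajectory enters $Z_c$ at lateral distance more than $w$ from the head $c$. By Lemma~\ref{lem:shield} with $d=3K^{j(c)}$, it avoids the zones of all followers. Only the constraint of $c$ can be active, so the solution is unique. By Lemma~\ref{lem:footprint}, it leaves through the top of $Z_c$. This passage raises $z$ by $4R_c$ and moves $\xi$ by at most $4R_c$.

A trajectory made of free flight and such passages stays within lateral distance $2L$ of its entry line below level $L$, and it meets finitely many cylinders there. The conclusion of the theorem therefore holds unless one of the following events occurs:
\begin{itemize}
\item[(a)] some center in $Z(0,3L)$ is crowded;
\item[(b)] after only free flight and such passages, the trajectory enters $Z_c$ within lateral distance $w$ of an uncrowded head $c\in Z(0,3L)$.
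\end{itemize}

{\bf Step 3: probabilities.} We have $\rho K^{n(J+1)}\le\rho^{1/2}$. By \eqref{eq:mecke}, event (a) has probability at most
\[
C\rho L^n\,\frac{(C\rho^{1/2})^J}{J!}\le CL^n\rho^{J/2}.
\]
As $\rho\to0$, $J\sim\chi/(6n\log\chi)$, so $\rho^{J/2}=L^{-25n/12+o(1)}$. This probability is $o(1/L)$.

For (b), cover $Z(0,3L)$ by $CL^n$ cylinders $Q=Z(y,1)$. Fix one of them and fix $\omega'=\omega\setminus\{c\}$. We bound the volume of the positions $c\in Q$ at which (b) can occur. Inserting $c$ can change orders only within $Z(y,K^{J+1}/2+1)$. If $c$ is uncrowded, this cylinder contains fewer than $J$ centers of $\omega'$. The gains on $\omega'$ therefore belong to a list of at most $(J+1)^J$ assignments that does not depend on the position of $c$ in $Q$.

Fix an assignment, the order $j(c)$ and the level $z(c)$. Up to the bottom of $Z_c$, the trajectory in (b) is the unique solution among $\omega'$ with these gains. It does not depend on $\xi(c)$, so (b) confines $\xi(c)$ to a ball of radius $w$. The volume in question is thus at most $C(J+1)^{J+1}w^{n-1}$. By \eqref{eq:mecke}, event (b) has probability at most
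\[
C\rho L^n(J+1)^{J+1}w^{n-1}\le\exp\Big(O(\chi^2)-\frac{v\chi^3}{192\bar\mu}\Big)=o(1/L).\qedhere
\]
\end{proof}

By \eqref{eq:KKT}, a safe state is an equilibrium exactly when $-e$ is a nonnegative combination of the gradients of the barriers that vanish there. The controllers in Theorems~\ref{thm:distance} and~\ref{thm:individual} therefore have the same equilibria, and the test of \cite{RCA} does not distinguish between their class $\mathcal K$ functions. What the gains change is the measure of the set of incoming trajectories that each equilibrium captures.

For example, take $H=I$ in the plane. A fixed shared function gives a mean distance of order $\rho^{-2}$, and no shared function with $\rho R^2\le\rho_0$ exceeds order $\rho^{-5/2}$. In $\R^3$, the corresponding orders are $\rho^{-3}$ and $\rho^{-11/3}$. In both cases, the gains of Definition~\ref{def:rule} exceed every power of $1/\rho$.

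Several questions remain open. The first inequality in \eqref{eq:ceiling} is proved sharp only when $\rho R^{n^2+2n-2}$ is small, so the exponent $n+1-1/n$ is not shown to be attained. The factor $R^{n-1}$ is established only for $H=I$, and ranges beyond the obstacle spacing are not treated. No upper bound matching Theorem~\ref{thm:individual} is claimed.

\end{document}
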